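# Optimal classification and frozen variational EM for Dirichlet Markov chain mixtures with many states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational EM has been proposed for fitting Markov chain mixtures and selecting their number of components. This paper studies the problem when the data may contain fewer transitions than the model has parameters. It considers $N$ trajectories of length $T\le s^{1-\varepsilon}$ on $s\to\infty$ states, generated by a fixed number of chains from the uniform Dirichlet prior. When $NT=O(s^2)$ and $NT^2/s^2\to\infty$, the smallest expected classification error is $\exp(-(1+o(1))\,T\,C(NT/s^2))$ for an explicit function $C$, up to an additive term smaller than every power of $1/s$. A polynomial-time algorithm attains this error and finds the number of components. Variational EM from random responsibilities does neither. If $T$ exceeds a power of $\log s$ and $s^\varepsilon\le N\le s^2/(T^{2/3}\operatorname{polylog}s)$, it keeps nearly all its initial labels and prunes no component.

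## 1 Introduction

This paper considers trajectories that are short compared with the size of their state space. A trajectory of length 100 on 100 states uses at most one percent of the possible transitions, so it says little about its own transition matrix. Any grouping of such trajectories has to come from comparing them with each other.

Miles and Webber [1] model trajectories with a Bayesian mixture of Markov chains and fit it by variational expectation-maximization (EM). They also bound the classification error from below. Their bound treats the chains as known, so it does not depend on the number of trajectories. They leave open how to initialize the algorithm with a guarantee.

### 1.1 Goals and contributions

The paper addresses three questions about mixtures with many states:

- (a) What accuracy is possible when the chains must be learned from the same data?
- (b) Can an efficient algorithm reach this accuracy and find the number of components?
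- (c) Does variational EM reach it?

The labels $Z^1,\dots,Z^N\in\{1,\dots,m\}$ are independent with distribution $\mu$. Given $Z^n=i$, the trajectory $Y^n=(Y^n_0,\dots,Y^n_T)$ is a Markov chain on $s$ states with initial distribution $\nu_i$ and transition matrix $P_i$. Under the *Dirichlet prior* of [1], the vectors $\nu_i$ and the rows of the matrices $P_i$ are independent $\operatorname{Dir}(\mathbf 1_s)$ vectors. The error of an estimator is
$$\operatorname{err}=\min_\sigma\frac1N\#\{n:\sigma(\hat Z^n)\ne Z^n\},$$
where $\sigma$ ranges over one-to-one relabelings.

**Throughout, $s\to\infty$ and $T\le s^{1-\varepsilon}$, while $\varepsilon>0$, $m$, and the positive weights $\mu(i)$ are fixed.** Two ratios govern the problem:
$$\gamma=\frac{NT}{s^2},\qquad \lambda=\frac{NT^2}{s^2}.$$

For part (a), let $G_i$ be geometric on $\{0,1,\dots\}$ with mean $g_i=\mu(i)\gamma$, and set $W_i=(1+G_i)/(1+g_i)$. Define
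$$C_{ij}(\gamma)=-\min_{0\le\theta\le1}\log\bigl(\mathbb E W_i^{1-\theta}\;\mathbb E W_j^{\theta}\bigr),\qquad C(\gamma)=\min_{i\ne j}C_{ij}(\gamma).$$

**Theorem 1 (Optimal classification error).** *Draw $m\ge2$ chains from the Dirichlet prior. Suppose $\lambda\to\infty$ and $\gamma\le\Gamma$ for a constant $\Gamma$.*

*(i) Every estimator, even one that knows $m$ and $\mu$, satisfies*
$$\mathbb E\operatorname{err}\ \ge\ e^{-(1+o(1))\,T\,C(\gamma)}.$$

*(ii) Algorithm 2 runs in polynomial time and takes only the trajectories as input. For each fixed $a>0$, it finds exactly $m$ components with probability $1-O(s^{-a})$, and*
$$\mathbb E\operatorname{err}\ \le\ e^{-(1-o(1))\,T\,C(\gamma)}+O(s^{-a}).$$

*If instead $N,T\to\infty$ and $\lambda$ stays bounded, the expected error of every estimator is bounded away from zero.*

The exponents match whenever $TC(\gamma)=O(\log s)$. Once $\liminf TC(\gamma)/\log N>1$, the algorithm labels every trajectory correctly with probability tending to one.

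For equal weights and $\gamma\to0$, the exponent simplifies to
$$T\,C(\gamma)\sim(\sqrt2-1)^2\,\frac{NT^2}{m\,s^2}.$$
It is quadratic in the trajectory length. Accurate classification is therefore possible even when almost every possible transition is absent from the data.

For part (b), the first stage of the algorithm does not need the prior. It works for all *diffuse* mixtures, whose chains spread out quickly, have no large transition probabilities, and differ in a typical row. Section 2.1 gives the definition, which covers typical draws from the prior.

**Theorem 2 (Component selection).** *Consider a diffuse mixture with $T\to\infty$ and $\lambda\to\infty$. For each fixed $a>0$, with probability $1-O(s^{-a})$, Algorithm 1 finds exactly $m$ components and has $\operatorname{err}=O(\min\{\lambda,T,\log s\}^{-1/8})$.*

For part (c), the answer is negative over a wide range of sample sizes.

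**Theorem 3 (Variational EM freezes).** *There is an absolute constant $K_0$ with the following property. Set $\Lambda=(\log s)^{K_0}$. Consider a diffuse mixture with $m\ge1$, $T\ge\Lambda$, and $N\ge s^\varepsilon$. Run variational EM with a fixed maximum of $k\ge2$ components. For each fixed $a>0$, each statement below holds with probability $1-O(s^{-a})$, simultaneously for all iterations.*

*(i) Suppose $N\le s^2/(T^{2/3}\Lambda)$ and the initial responsibilities are independent and uniform on the simplex, as in [1]. Then all but $o(N)$ trajectories keep the label with the largest initial responsibility.*

*(ii) Suppose $N\le s^2/\Lambda$ and the initialization consists of independent uniform hard labels. Then no label changes.*

*(iii) Suppose $N\le s^2/(T\Lambda)$. Then no label changes under any hard initialization, including one chosen after seeing the data.*

*In cases (i) and (ii), each of the $k$ components keeps $(1+o(1))N/k$ trajectories, and $\operatorname{err}\ge1-1/k-o(1)$.*

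Under random initialization, the reported number of components is thus the user's maximum, even for data from a single chain. By a union bound, polynomially many restarts do not help.

### 1.2 Plan for the Paper

Section 2 discusses the modeling assumptions. Section 3 reviews earlier approaches and presents the algorithms. Section 4 proves and interprets the theorems, and Section 5 concludes.

### 1.3 Notation

States are $\alpha,\beta$, and an *edge* is a pair $e=(\alpha,\beta)$. Trajectory $n$ uses edge $e$ a total of $V^n(e)$ times and leaves state $\alpha$ a total of $V^n(\alpha)$ times. The totals over $n$ are $V(e)$ and $V(\alpha)$. The row average of an edge function is $\operatorname{avg}_\alpha\xi=s^{-1}\sum_\beta\xi(\alpha,\beta)$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(s^{-a})$ for every fixed $a$. The positive constants $c,K,K_q$ may depend on the fixed parameters and change between lines. Inequalities are asserted for sufficiently large $s$.

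## 2 Modeling: Mixtures with Many States

### 2.1 The Diffuseness Assumption

A mixture is *diffuse* if the following conditions hold for a fixed constant $B$.

- **(D1)** Every two-step probability satisfies $1/(Bs)\le P_i^2(\alpha,\beta)\le B/s$.
- **(D2)** All entries of $\nu_i$ and $P_i$ are at most $B(\log s)^2/s$, and $s\sum_eP_i(e)^3\le B$.
- **(D3)** Distinct chains satisfy $s^{-1}\sum_e|P_i(e)-P_j(e)|\ge1/B$.

This assumption excludes metastable chains and chains with a few dominant states. It isolates the difficulty caused by the size of the state space.

### 2.2 Shared Transitions

The following intuition explains the scale $\lambda$. Under the prior, two trajectories from different chains share about $T^2/s^2$ edges on average. Two trajectories from the same chain share twice as many, because they favor the same edges. Each trajectory therefore has on the order of $\lambda$ informative coincidences with the rest of the data.

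A trajectory also shares all $T$ of its edges with itself. Variational EM counts these coincidences as evidence for the trajectory's current label, and they can outweigh the informative ones.

## 3 Algorithms: Comparing Approaches with Many States

### 3.1 Earlier Guarantees

The closest guarantees for clustering Markov trajectories are due to Kausik, Tan, and Tewari [2] and Lee, Jedra, Proutière, and Yun [3]. For chains from the Dirichlet prior, both require $T$ to exceed $s$. The short-trajectory methods [4, 5] instead estimate the joint distribution of three consecutive states.

The pruning of extra components has been justified for the exact posterior [6] and for global maximizers of the variational objective [7, 8]. These results keep the dimension fixed.

Several ideas below come from other clustering problems.

- Ndaoud [9] found the cost of unknown centers in two-component Gaussian mixtures. That work and the work on bipartite block models [10, 11] remove the diagonal of a Gram matrix.
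- Algorithm 1 adapts the use of Grothendieck's inequality by Guédon and Vershynin [12].
- Algorithm 2 follows the leave-one-out refinement of Gao, Ma, Zhang, and Zhou [13]. The reduction to one label in the lower bound follows [14].
- For small $\gamma$, the exponent $TC(\gamma)$ reduces to a Chernoff–Hellinger divergence of Abbe and Sandon [15].
- Freezing caused by self-influence is known for Lloyd's algorithm [16, 17]. A different failure of mean-field inference occurs in topic models [18]. Removing an observation from its own update is the idea behind collapsed variational inference [19].

### 3.2 The Variational EM Algorithm

Let $r_{ni}$ be the responsibility of component $i$ for trajectory $n$. For an edge or state $x$, set $V_i(x)=\sum_nr_{ni}V^n(x)$. Also set $N_i=\sum_nr_{ni}$ and $U_i(\alpha)=\sum_nr_{ni}\mathbf 1\{Y_0^n=\alpha\}$. One iteration of [1, Alg. 1] replaces $r_{ni}$ by a value proportional to $\exp(F_{ni}+b_{ni})$, where $\psi$ is the digamma function and
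$$
\begin{aligned}
F_{ni}&=\sum_eV^n(e)\,\psi(1+V_i(e))-\sum_\alpha V^n(\alpha)\,\psi(s+V_i(\alpha)),\\
b_{ni}&=\psi(1/k+N_i)+\psi(1+U_i(Y^n_0))-\psi(s+N_i).
\end{aligned}\tag{1}
$$
Each trajectory receives the label with the largest responsibility.

### 3.3 An Algorithm Based on Shared Transitions

The first stage finds the number of components and approximate labels.

> **Algorithm 1: Clustering by shared transitions**
>
> 1. Set $T'=\lfloor T/3\rfloor$ and $\rho=\min\{\lambda,T,\log s\}^{-1/16}$. Let $v^n$ be the vector that counts the edges $(Y^n_{3u-1},Y^n_{3u})$ for $u=1,\dots,T'$.
> 2. Form $A_{nn'}=(s/T')^2\langle v^n,v^{n'}\rangle$ for $n\ne n'$, with $A_{nn}=0$.
> 3. Let $\hat M$ minimize $\|A-M\|_F^2$ over positive semidefinite matrices with diagonal entries at most $\rho^{-4}$.
> 4. Among Euclidean balls of radius $\rho\sqrt N$ centered at rows of $\hat M$, choose one containing the most unassigned rows. If it contains at least $\rho N$ of them, make them a new component and repeat.
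> 5. Assign the remaining rows to the first component.

The second stage is a likelihood comparison in which a trajectory cannot support its own label.

> **Algorithm 2: Held-out classification**
>
> Run Algorithm 1 on all the data. Then, for each $n$:
>
> 1. Run Algorithm 1 without trajectory $n$. Name each component after the component of the full run that it overlaps most.
> 2. Let $\tilde V_i(e)$ count the transitions $(Y_t,Y_{t+1})=e$ with $1\le t<T$ in component $i$ of this run. Set
> $$\tilde g_i=s^{-2}\sum_e\tilde V_i(e),\qquad \tilde W_i(e)=\frac{1+\tilde V_i(e)}{1+\tilde g_i}.$$
> 3. Return $\hat Z^n\in\operatorname{argmax}_i\prod_{t=1}^{T-1}\tilde W_i(Y^n_t,Y^n_{t+1})$.

Step 3 of Algorithm 1 is a convex program, and solving it to additive accuracy $1$ suffices below. Both algorithms therefore run in polynomial time.

## 4 Theory: Limits on Classification and on Variational EM

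The proofs use the inequalities of Hoeffding, Bernstein, and McDiarmid, along with symmetrization and the contraction principle [20]. They also use the following standard facts, for $q\ge2$.

- **Rosenthal.** Independent centered variables satisfy $\mathbb E|\sum\xi_j|^q\le K_q[(\sum\mathbb E\xi_j^2)^{q/2}+\sum\mathbb E|\xi_j|^q]$.
- **Burkholder.** If $\Phi$ is a function of $N$ independent variables and $\Phi^{(n)}$ resamples the $n$th, then $\|\Phi-\mathbb E\Phi\|_q\le K_q\sqrt N\max_n\|\Phi-\Phi^{(n)}\|_q$.
- **Grothendieck** (see [12]). If $M$ is positive semidefinite with diagonal at most $1$, then $|\langle D,M\rangle|\le2\|D\|_{\infty\to1}$, where $\|D\|_{\infty\to1}=\max_{x,y\in\{\pm1\}^N}x^\top Dy$.

### 4.1 Chains from the Prior

Represent the prior by normalizing independent standard exponential variables: $\nu_i(\alpha)\propto X_i(\alpha)$ and $P_i(\alpha,\beta)\propto X_i(\alpha,\beta)$.

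**Lemma 1.** *W.o.p., the mixture is diffuse with $B=7$, and uniformly in $i$, $\alpha$, and $t\ge1$,*
$$\operatorname{avg}_\alpha X_i=1+o(1),\qquad \operatorname{avg}_\alpha X_i^2\le3,\qquad (\nu_iP_i^t)(\alpha)=\frac{1+o(1)}s.$$

*Proof.* W.o.p., all the exponential variables are at most $(\log s)^2$. By Rosenthal's inequality, an average of at least $s-2$ independent copies of a fixed variable with all moments finite is within $s^{-1/4}$ of its mean w.o.p.

Apply this fact to the normalizing sums and to the row averages of $X_i^2$. Apply it also to the averages over all edges of $X_i^3$ and $|X_i-X_j|$, whose means are $6$ and $1$. This proves (D2), (D3), and the first two displayed claims.

Finally, apply it to the averages over $\zeta\notin\{\alpha,\beta\}$ of $X_i(\alpha,\zeta)X_i(\zeta,\beta)$ and $X_i(\zeta)X_i(\zeta,\beta)$. The omitted terms contribute $O((\log s)^4/s)$. Thus all entries of $P_i^2$ and $\nu_iP_i$ equal $(1+o(1))/s$, which proves the remaining claims. ∎

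### 4.2 Selecting the Components

*Proof of Theorem 2.* The assumptions give $N\ge s^{2\varepsilon}$. Condition on the labels. W.o.p., each class has at least $\mu_{\min}N/2$ members.

**Sampled edges.** Set $\bar f(e)=(B/s)\sum_iP_i(e)$. By (D1), each edge sampled in Step 1 equals $e$ with conditional probability at most $\bar f(e)$, given the earlier sampled edges. By (D2) and Cauchy–Schwarz,
$$\sum\bar f\le K,\quad\sum\bar f^2\le\frac K{s^2},\quad\sum\bar f^3\le\frac K{s^4},\quad\max\bar f\le\frac{K(\log s)^2}{s^2}.\tag2$$

The sampled edges of a class-$i$ trajectory form a Markov chain. Its kernel dominates $1/B$ times the probability vector $P_i(e)/s$, so it contracts oscillations by the factor $1-1/B$. For any edge function $\varphi$, the covariance at lag $l\ge1$ is therefore at most $2(1-1/B)^{l-1}(\sum\bar f|\varphi|)^2$ in absolute value. Summing gives
$$\operatorname{Var}\langle\varphi,v^n\rangle\le KT\sum_e\bar f(e)\varphi(e)^2.\tag3$$

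Write $\mathbb Ev^n=T'f_i$ when $Z^n=i$. Then $f_i(\alpha,\beta)=\pi_i(\alpha)P_i(\alpha,\beta)$ for a probability vector $\pi_i\ge1/(Bs)$. By (D3),
$$B^{-2}\le\sum_{\alpha,\beta}\pi_i(\alpha)|P_i(\alpha,\beta)-P_j(\alpha,\beta)|\le2\|f_i-f_j\|_1\le2s\|f_i-f_j\|_2.$$

Define $M^*_{nn'}=s^2\langle f_{Z^n},f_{Z^{n'}}\rangle$. This matrix is positive semidefinite with entries at most $K$. The difference between a class-$i$ row and a class-$j$ row is constant on the columns of each class. Its values on classes $i$ and $j$ differ by $s^2\|f_i-f_j\|_2^2\ge c$. Hence rows from different classes are at distance at least $c\sqrt N$.

**Expected noise.** Set $\Phi=\|A-M^*\|_{\infty\to1}$. The diagonal contributes at most $KN$. The off-diagonal part of a matrix is four times the average of its restrictions to $I\times I^c$ over all subsets $I$. It therefore suffices to bound one such restriction.

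With $w^n=v^n-\mathbb Ev^n$, the entries of the restriction are $(s/T')^2$ times
$$\langle v^n,w^{n'}\rangle+T'\langle w^n,f_{Z^{n'}}\rangle.$$
By (2) and (3), the absolute values of the second terms have expected sum at most $KN^2T^{3/2}/s^2$.

For the first terms, put $v_x=\sum_{n\in I}x_nv^n$ for signs $x_n$. Condition on the trajectories in $I$ and apply (3), symmetrization, and contraction. With independent signs $\epsilon_{n'}$, this gives
$$\mathbb E\max_x\sum_{n'\notin I}|\langle v_x,w^{n'}\rangle|
\le KN\Bigl(T\,\mathbb E\sum_e\bar f(e)\Bigl(\sum_{n\in I}v^n(e)\Bigr)^2\Bigr)^{1/2}
+2\sum_{n\in I}\mathbb E\Bigl|\Bigl\langle v^n,\sum_{n'\notin I}\epsilon_{n'}w^{n'}\Bigr\rangle\Bigr|.$$
The count of $e$ among any $l$ sampled edges has second moment at most $l\bar f(e)+l^2\bar f(e)^2$. So the first term on the right is at most $KN\sqrt{\lambda(1+\gamma)}$. Another use of (3) bounds the second by $KN\sqrt\lambda$. Multiplying by $(s/T')^2$ yields
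$$\mathbb E\Phi\le KN^2(\lambda^{-1/2}+T^{-1/2})+KN\le K\rho^8N^2.$$

**Concentration.** Resampling trajectory $n$ changes $\Phi$ by at most twice the sum of the old and new values of $d_n=\sum_{n'}A_{nn'}$.

Given $v^n$, the number of other sampled edges in its support is dominated by a binomial variable with mean $K\lambda(\log s)^2$. Also, $\max_ev^n(e)$ has bounded moments, because
$$\mathbb P\{\max_ev^n(e)\ge l\}\le s^2(T\max\bar f)^l\le s^{2-l}.$$
Thus $\|d_n\|_q\le K_qN(\log s)^2$. Burkholder's inequality gives $\|\Phi-\mathbb E\Phi\|_q\le K_qN^{3/2}(\log s)^2$. Since $N\ge s^{2\varepsilon}$, it follows that $\Phi\le K\rho^8N^2$ w.o.p.

**Rounding.** The matrix $M^*$ is feasible in Step 3. Optimality and Grothendieck's inequality give
$$\|\hat M-M^*\|_F^2\le2\langle A-M^*,\hat M-M^*\rangle+1\le K\rho^4N^2.$$
Call a row *accurate* if it is within $\rho\sqrt N/2$ of the corresponding row of $M^*$. The number $b$ of other rows is at most $K\rho^2N$.

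Since $\rho\to0$, a ball in Step 4 contains accurate rows from at most one class. A ball centered at an accurate row contains all the accurate rows of its class. By maximality, the chosen ball therefore leaves at most $b$ accurate rows of its class unassigned.

That class cannot be chosen again, because $2b<\rho N$. Every class not yet chosen supplies a ball above the threshold. So the algorithm creates exactly $m$ components and mislabels at most $(m+1)b=O(\rho^2N)$ trajectories. ∎

### 4.3 A Poisson Description of the Counts

Sections 4.3–4.5 work under the assumptions of Theorem 1. They imply
$$T\to\infty,\qquad\gamma s\ge s^\varepsilon,\qquad s^{2\varepsilon}\le N\le\Gamma s^2,\qquad\lambda=o(N).$$

**Lemma 2.** *On $0<\gamma\le2\Gamma$, the function $C_{ij}$ is Lipschitz and satisfies $c\gamma\le C_{ij}(\gamma)\le\gamma$. The minimizing $\theta$ lies in $(0,1)$.*

*Proof.* The upper bound follows from $W_i,W_j\ge1/(1+\gamma)$. For the lower bound, take $\theta=1/2$ and use $(\mathbb E\sqrt{W_i})^2=1-\operatorname{Var}\sqrt{W_i}$. The outcomes $G_i=0$ and $G_i=1$ make this variance at least $c\gamma$. The minimized function vanishes at $\theta=0$ and $\theta=1$, so the minimizer is interior.

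Last, $\mathbb EW_i^\theta=\sum_{l\ge0}(1+l)^\theta g_i^l(1+g_i)^{-l-1-\theta}$ is bounded below and has a bounded derivative in $g_i$, uniformly in $\theta$. This gives the Lipschitz property. ∎

Fix $\eta\in(0,1)$ and hold out one trajectory. The others can be generated from Poisson clocks, in the spirit of the continuous-time embedding of urns [21].

Given the weights $X$, attach an independent Poisson process of rate $X_i(e)$ to each pair $(i,e)$. List the arrivals in row $\alpha$ of chain $i$ in time order. Their destinations are independent draws from $P_i(\alpha,\cdot)$. When a class-$i$ trajectory leaves $\alpha$, let it take the first unused destination in this list. The lists can supply all transitions or only those at times $t\ge1$. The held-out trajectory uses separate randomness.

Let $G_i^-(e)$, $G_i(e)$, and $G_i^+(e)$ count the arrivals by times $(1-\eta)g_i$, $g_i$, and $(1+\eta)g_i$. Set
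$$S(e)=\sum_iG_i^+(e),\qquad W_i(e)=\frac{1+G_i(e)}{1+g_i}.$$
The weights and clocks are independent across pairs $(i,e)$. The count $G_i(e)$ is geometric with mean $g_i$, and gamma–Poisson conjugacy gives
$$\mathbb E[X_i(e)\mid G_i(e)]=W_i(e).\tag4$$

**Lemma 3.** *Let $\xi(e)$ be a function of the weights and counts at $e$, the same function for every edge, with*
$$|\xi|\le K\Bigl(1+\sum_iX_i+S\Bigr)^K\bigl(\gamma+\mathbf 1\{S\ge1\}\bigr).$$
*Then $\mathbb E|\xi|=O(\gamma)$, uniformly in $\eta$. W.o.p., $\operatorname{avg}_\alpha\xi=\mathbb E\xi+o(\gamma)$ uniformly in $\alpha$.*

*Proof.* Given the weights, $S$ is Poisson with mean at most $2\gamma\sum_iX_i$. Hence $\mathbb E|\xi|^q\le K_q\gamma$ for each $q\ge1$. Rosenthal's inequality bounds the $L^q$ norm of a centered row sum by $K_q\sqrt{\gamma s}$. Now use $\gamma s\ge s^\varepsilon$, Markov's inequality, and a union bound. ∎

Call a state *light* if $s\nu_i(\alpha)\le\eta\mu_{\min}T/2$ for all $i$, and *heavy* otherwise.

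**Lemma 4.** *The following hold w.o.p. If the lists supply only the transitions at times $t\ge1$, then class $i$ draws each edge $e$ from them between $G_i^-(e)$ and $G_i^+(e)$ times. If they supply all transitions, then no light row of chain $i$ uses an arrival after time $(1+\eta)g_i$.*

*Proof.* Condition on chains satisfying Lemma 1. The number of exits of one trajectory from $\alpha$ is dominated by a binomial variable with mean $7T(\log s)^2/s\le1$. By Rosenthal's inequality, class totals over the relevant times are within $o(\gamma s)$ of their means w.o.p.

The class-$i$ total at times $t\ge1$ is therefore $(1+o(1))g_is$. In a light row, time $0$ adds at most $(\eta/2+o(1))g_is$. By Lemma 3, the row has $(1\pm\eta+o(1))g_is$ arrivals by time $(1\pm\eta)g_i$. Comparing these numbers proves both claims. ∎

### 4.4 The Lower Bound

*Proof of Theorem 1(i).* **Reduction to one label.** Let $p^*$ be the smallest error probability for $Z^n$ given all the trajectories and all the other labels. It does not depend on $n$.

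Any estimator gives a rule for this easier problem: align its output with the known labels as well as possible, and read off the label of $n$. Suppose all classes have at least $3\mu_{\min}N/4$ members and $\operatorname{err}<\mu_{\min}/4$. Then every class has a member that is correct under both this alignment and the best global alignment. So the two alignments match the same output label to each class. Averaging over $n$ gives
$$p^*\le\frac4{\mu_{\min}}\mathbb E\operatorname{err}+Ke^{-cN}.\tag5$$
Since $TC(\gamma)\le\lambda=o(N)$, it suffices to bound $p^*$.

**Revealing more information.** Hold out trajectory $n$, and let the lists supply all other transitions. Let $\mathcal F$ reveal:

- the vectors $\nu_i$, and the labels and initial states of the other trajectories;
- the entire clocks in heavy rows;
- the clocks in light rows of chain $i$ up to time $(1+\eta)g_i$.

The event that these arrivals suffice to generate the other trajectories belongs to $\mathcal F$. It holds w.o.p. by Lemma 4. On this event, the conditional error probability is at least
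$$\mu_{\min}\sum_y\min\{p_i(y),p_j(y)\},$$
where $p_i$ is the law of $Y^n$ given $\mathcal F$ and $Z^n=i$, and $i\ne j$.

Choose $i,j,\theta$ attaining $C^+=C((1+\eta)\gamma)$. Write $W_i^+=(1+G_i^+)/(1+(1+\eta)g_i)$. Given $\mathcal F$, the light rows of $P_i$ are independent Dirichlet vectors with parameters $1+G_i^+$.

Along a path through light states, the probability of the next edge $e=(\alpha,\beta)$ is therefore at least
$$\frac{1+G_i^+(e)}{\sum_{\beta'}(1+G_i^+(\alpha,\beta'))+l},$$
where $l$ counts the path's earlier exits from $\alpha$. Lemma 3 gives $\operatorname{avg}_\alpha W_i^+=1+o(\gamma)$. Consequently,
$$p_i(y)\ge\nu_i(y_0)\,s^{-T}e^{-o(\lambda)-D(y)/s}\prod_{t<T}W_i^+(y_t,y_{t+1}),\tag6$$
where $D(y)$ counts the pairs $t<t'$ with $y_t=y_{t'}$. The same bound holds for $j$.

**Change of measure.** Define a transition matrix
$$Q(\alpha,\beta)=\frac{W_i^+(\alpha,\beta)^{1-\theta}\,W_j^+(\alpha,\beta)^\theta}{s\,\omega(\alpha)},$$
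where $\omega(\alpha)$ normalizes the row. Set $L=\log(W_i^+/W_j^+)$. Because $\theta$ is an interior minimizer, $\mathbb E[(W_i^+)^{1-\theta}(W_j^+)^\theta L]=0$. Lemma 3 then shows that w.o.p., in every row,
$$\omega=e^{-C^++o(\gamma)},\quad\sum_\beta QL=o(\gamma),\quad\sum_\beta QL^2\le K\gamma,\quad\sum_\beta Q^2\le\frac Ks.\tag7$$
The counts have bounded moments, so also $\max Q\le s^{\varepsilon-1}$ w.o.p.

Two further events have probability tending to one. First, there are at most $s/T^3$ heavy states, by Markov's inequality and $\mathbb E(s\nu_i(\alpha))^4\le24$. Second, at least $s/10$ light states have $\nu_i,\nu_j\ge1/(2s)$, by the law of large numbers. All these events belong to $\mathcal F$.

Start a $Q$-chain uniformly on the latter set of states. With probability tending to one, it has three properties.

1. It avoids heavy states. By Cauchy–Schwarz and (7), each step enters one with probability at most $KT^{-3/2}$.
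2. It has $D\le s$, since $\mathbb E_QD\le T^2s^{\varepsilon-1}\le s^{1-\varepsilon}$.
3. It has $|\sum_tL(Y_t,Y_{t+1})|=o(\lambda)$. By (7), the total drift is $o(\lambda)$ and the martingale part has variance $O(\lambda)$.

For positive numbers, $\min\{x,x'\}\ge x^{1-\theta}x'^{\,\theta}e^{-|\log(x/x')|}$. Apply this to the two products in (6) and sum over paths with the three properties. The result is
$$\sum_y\min\{p_i(y),p_j(y)\}\ge c\,e^{-TC^+-o(\lambda)}.$$
By Lemma 2, $TC^+\le TC(\gamma)+K\eta\lambda$ and $TC(\gamma)\ge c\lambda$. Since $\eta$ is arbitrary, $p^*\ge e^{-(1+o(1))TC(\gamma)}$. ∎

The last assertion of Theorem 1 follows because $p^*$ is nonincreasing in $N$. Suppose $\lambda$ is bounded and $p^*\to0$ along a subsequence. Add trajectories so that the new value $\lambda'$ tends to infinity, with $\lambda'\le T$ and $\lambda'=o(\log(1/p^*))$. The bound just proved gives $p^*\ge e^{-2\lambda'}$, a contradiction. Now apply (5).

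### 4.5 The Matching Upper Bound

*Proof of Theorem 1(ii).* By Lemma 1 and Theorem 2, w.o.p. all $N+1$ runs of Algorithm 1 find $m$ components and make $o(N)$ errors. On this event, matching by overlap agrees with matching each run to the true classes. It suffices to analyze one held-out trajectory $n$, with components named after the true classes.

Let the lists supply the other trajectories' transitions at times $t\ge1$. Condition on the chains, the clocks, and the other trajectories and labels. Assume the conclusions of Theorem 2 for those trajectories and of Lemmas 1, 3, and 4. Assume also that class $i$ has $(\mu(i)+o(1))N$ members, which holds w.o.p. None of these conditions involves trajectory $n$. They give $\tilde g_i=g_i+o(\gamma)$ and $\tilde V_i(e)\le S(e)$.

**Comparison with the Poisson counts.** Suppose $Z^n=i$, and fix $j\ne i$. Let $\theta$ attain $C_{ij}=C_{ij}(\gamma)$, and define
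$$R=(W_j/W_i)^\theta,\qquad\tilde R=(\tilde W_j/\tilde W_i)^\theta.$$
By (4), $\mathbb E[X_i(R-1)]=e^{-C_{ij}}-1$. Lemmas 1 and 3 therefore give, in every row,
$$\sum_\beta P_iR=1+\frac{\operatorname{avg}_\alpha X_i(R-1)}{\operatorname{avg}_\alpha X_i}=e^{-C_{ij}}+o(\gamma).$$

Call a state *contaminated* if mislabeled trajectories leave it more than $\eta\gamma s$ times. These trajectories make $o(NT)$ transitions, so only $o(s)$ states are contaminated.

Call an edge *altered* if $\tilde V_l(e)\ne G_l(e)$ for some class $l$. An altered edge has $S(e)\ge1$. Moreover, either a mislabeled trajectory uses it or $G_l^+(e)\ne G_l^-(e)$ for some $l$. By Lemma 3, an uncontaminated row has at most $4\eta\gamma s$ altered edges, and every row has at most $K\gamma s$.

On unaltered edges, $\tilde R=(1+o(\gamma))R$. On every edge, $\tilde R\le K(1+S)$. Lemma 3 gives
$$\operatorname{avg}_\alpha\bigl[X_i^2(1+S)^2\mathbf 1\{S\ge1\}\bigr]\le K\gamma.$$
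Applying Cauchy–Schwarz to the altered edges yields
$$\sum_\beta P_i\tilde R\le\begin{cases}e^{-C_{ij}}+K\sqrt\eta\,\gamma&\text{in uncontaminated rows},\\ 1+K\gamma&\text{in every row},\end{cases}\tag8$$
with $K$ independent of $\eta$. Since $\operatorname{avg}_\alpha X_i^2(1+S)^2\le K$, Cauchy–Schwarz also gives
$$\sum_{\beta\text{ contaminated}}P_i(\alpha,\beta)\tilde R(\alpha,\beta)=o(1)\quad\text{uniformly in }\alpha.\tag9$$

**Iteration along the trajectory.** Set $u(\alpha)=1+K'\gamma\,\mathbf 1\{\alpha\text{ contaminated}\}$ for a sufficiently large constant $K'$. Since $C_{ij}\le\gamma\le\Gamma$, equations (8) and (9) imply
$$\sum_\beta P_i(\alpha,\beta)\tilde R(\alpha,\beta)u(\beta)\le e^{-C_{ij}+K\sqrt\eta\,\gamma}\,u(\alpha)\quad\text{for every }\alpha.$$
The algorithm can choose $j$ only if $\prod_{t=1}^{T-1}\tilde R(Y^n_t,Y^n_{t+1})\ge1$. By iteration and Markov's inequality, this has probability at most
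$$(1+K'\Gamma)\,e^{-(T-1)(C_{ij}-K\sqrt\eta\,\gamma)}.$$
Sum over $j$ and add the probability of the exceptional events. Since $C_{ij}\ge C(\gamma)\ge c\gamma$ and $\eta$ is arbitrary, the result follows. ∎

### 4.6 Why Variational EM Freezes

*Proof of Theorem 3.* Write $x\lesssim y$ if $x\le(\log s)^Ky$ for an absolute exponent $K$ and all large $s$. The constant $K_0$ is chosen last.

In every case $N\le s^2$, so the terms $b_{ni}$ in (1) are $O(\log s)$. If
$$F_{ni}-F_{nj}\ge(\log s)^2\quad\text{for all }j\ne i,\tag{10}$$
then the next iteration has $r_{ni}\ge1-1/T$. The proof shows that this situation perpetuates itself. It uses $1/x\le\psi'(x)\le2/x$ for $x\ge1$.

**Properties of the data.** W.o.p., for all states, edges, and $n'\ne n$,
$$V^n(\alpha)\le(\log s)^2,\quad V(\alpha)\lesssim1+\gamma s,\quad s+V(\alpha)\ge cs(1+\gamma),\tag{11}$$
$$V(e)\lesssim1+\gamma,\quad\sum_eV^n(e)V^{n'}(e)\lesssim1,\quad\sum_{n'\ne n}\sum_eV^n(e)V^{n'}(e)\lesssim1+\lambda.\tag{12}$$

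To see this, set $p=B(\log s)^2/s$. Every step enters $\alpha$ with conditional probability at most $p$. Every second step does so with conditional probability at least $1/(Bs)$. Comparison with binomial variables gives (11).

For (12), treat even and odd times separately. Within either family, a transition lies in a given set of $l$ edges with conditional probability at most $lp^2$. Apply binomial tail bounds to a single edge and to the set of edges used by trajectory $n$. Then use $V^n(e)\le(\log s)^2$.

**Case (iii).** Suppose $r_{ni}\ge1-1/T$ and $j\ne i$. On each edge of trajectory $n$,
$$V_i(e)\ge1-1/T,\qquad V_j(e)\le V^n(e)/T+\sum_{n'\ne n}V^{n'}(e).$$
Since $\psi(2)-\psi(1)=1$, equations (11) and (12) give
$$F_{ni}-F_{nj}\ge T-(\log s)^K(1+\gamma T)\ge T/2.$$
This holds whatever the other responsibilities are. Induction using (10) proves (iii).

**Influence bounds for cases (i) and (ii).** Set
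$$h=\frac T{1+\gamma},\qquad H_n=\sum_e\frac{V^n(e)}{1+V(e)}\gtrsim h,$$
$$\kappa_{nn'}=\sum_e\frac{V^n(e)V^{n'}(e)}{1+V(e)}+\sum_\alpha\frac{V^n(\alpha)V^{n'}(\alpha)}{s+V(\alpha)}\qquad(n'\ne n).$$
These quantities satisfy
$$\max_{n'}\kappa_{nn'}\lesssim1,\qquad\sum_{n'}\kappa_{nn'}\le2T,\qquad\sum_{n'}\kappa_{nn'}^2\lesssim H_n.\tag{13}$$
The first two bounds follow directly from (11), (12), and the definition. For the third, apply Cauchy–Schwarz to each part of $\kappa_{nn'}$ and sum over $n'$. The edge part contributes $\lesssim\sum_eV^n(e)V(e)/(1+V(e))^2\le H_n$. The state part contributes $\lesssim T\sum_\alpha V^n(\alpha)/(s+V(\alpha))\lesssim h$.

For an edge or state $x$, set $\tau(x)=V(x)/(4k)$ if $V(x)\ge(\log s)^4$, and $\tau(x)=0$ otherwise. Call $r$ *balanced* if $V_i(x)\ge\tau(x)$ for all $i$ and $x$.

In the formula for $F_{ni}$, continue each digamma function along its tangent line when $V_i(x)<\tau(x)$. This defines a function $\varphi_n$ of the column $r_{\cdot i}$. It is the same function for each $i$, and it equals $F_{ni}$ when $r$ is balanced.

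The modified edge terms have derivatives that are at least $1/(1+V(e))$ and $\lesssim1/(1+V(e))$. The state terms have derivatives $\lesssim1/(s+V(\alpha))$, so their contribution to the self-derivative is $\lesssim1$. Thus
$$\frac{\partial\varphi_n}{\partial r_{ni}}\ge\frac{H_n}2,\qquad\Bigl|\frac{\partial\varphi_n}{\partial r_{n'i}}\Bigr|\lesssim\kappa_{nn'}.\tag{14}$$

Now condition on the data. Suppose the rows of $r$ are independent and each has exchangeable coordinates. Given row $n$, the mean of $\varphi_n(r_{\cdot i})$ is a function of $r_{ni}$ that is the same for all $i$ and has slope at least $H_n/2$. By (13), (14), and McDiarmid's inequality, w.o.p.
$$\varphi_n(r_{\cdot i})-\varphi_n(r_{\cdot j})\ge\tfrac12(r_{ni}-r_{nj})H_n-(\log s)^K\sqrt{H_n}\tag{15}$$
for all $n$ and all $i,j$ with $r_{ni}\ge r_{nj}$.

**An invariant set.** Let $r^0$ be the initialization. Let $r^*$ put all the mass of each row on its largest initial entry. The labels of $r^*$ are independent and uniform, so (15) applies to both $r^0$ and $r^*$.

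In case (ii), set $\delta=0$. In case (i), set $\delta=(\log s)^{K_1}/\sqrt h$ for a sufficiently large absolute $K_1$. Let $\mathcal B$ contain the trajectories whose two largest initial responsibilities differ by less than $\delta$. Trajectories belong to $\mathcal B$ independently, with probability $O(\delta)$.

The hypotheses give $h\ge\Lambda/2$ in case (ii) and $h\ge T^{2/3}\Lambda^{1/3}/2$ in case (i). For large $K_0$, it follows that $\delta\to0$ and that $h$ exceeds $1+\delta T$ by any prescribed power of $\log s$. Bernstein's inequality gives, w.o.p.,
$$|\mathcal B|=o(N),\qquad\sum_{n'\in\mathcal B\setminus\{n\}}\kappa_{nn'}\lesssim1+\delta T\quad\text{for all }n.\tag{16}$$

Define
$$\mathcal R=\{r:\ |r_{ni}-r^*_{ni}|\le1/T\text{ for all }i\text{ and all }n\notin\mathcal B\}.$$
By (11) and Hoeffding's inequality, w.o.p. both $\sum_nr^0_{ni}V^n(x)$ and $\sum_{n\notin\mathcal B}r^*_{ni}V^n(x)$ exceed $V(x)/(2k)$ whenever $V(x)\ge(\log s)^4$. Hence $r^0$ and all elements of $\mathcal R$ are balanced.

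For $n\notin\mathcal B$, equation (15) at $r^0$ and the choice of $\delta$ imply (10). So the first iteration lands in $\mathcal R$.

At $r^*$, equation (15) gives each trajectory's own label a margin of at least $H_n/3$. By (13), (14), and (16), moving to any $r\in\mathcal R$ changes the contribution of the other trajectories by $\lesssim1+\delta T$. For $n\notin\mathcal B$, its own row moves by at most $1/T$ per entry. This changes its margin by $\lesssim1$, since $\partial\varphi_n/\partial r_{ni}\le2\sum_eV^n(e)^2\lesssim T$.

The margin therefore stays above $H_n/4$, and (10) shows that the iteration maps $\mathcal R$ into itself. This proves (i) and (ii). The final assertions follow from Hoeffding's inequality, since $r^*$ is uniform and independent of the true labels. ∎

### 4.7 Interpretation

Theorem 1 measures the cost of learning the chains. For equal weights, the exponent per transition is
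$$C=\log(1+g)-2\log\mathbb E\sqrt{1+G},$$
where $G$ is geometric with mean $g=NT/(ms^2)$, the number of observed transitions per parameter. The exponent is about $0.17g$ for small $g$ and about $0.097$ at $g=1$. The formula tends to $\log(4/\pi)\approx0.242$ as $g\to\infty$.

By comparison, the Kullback–Leibler divergence between two independent Dirichlet rows tends to $1$. The bound in [1] therefore has exponent $1$ per transition, whatever the sample size.

Theorem 3 shows that variational EM can need polynomially more data than necessary. Take $T=s^{0.9}$. With probability tending to one, Algorithm 2 labels every trajectory correctly at $N=s^{0.21}$. Variational EM from random responsibilities is still at chance accuracy at $N=s^{1.39}$.

## 5 Conclusion

For chains from the Dirichlet prior, with $N,T\to\infty$ and $T\le s^{1-\varepsilon}$, the classification error can vanish exactly when $NT^2/s^2\to\infty$. When also $NT=O(s^2)$, this paper has determined the optimal exponent, down to errors of any polynomial size. A polynomial-time algorithm attains it without knowing the number of components.

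The analysis also bears on the initialization question in [1]. In the range of Theorem 3(iii), variational EM returns any hard initialization unchanged, so the initialization must already solve the problem. The cause is that each trajectory contributes to the parameters used to classify it.

The results are asymptotic, and they do not cover metastable chains or data with a few dominant states. In particular, they make no claim about the experiments in [1]. The exact error at bounded $NT^2/s^2$ remains open, as does the sample size at which randomly initialized variational EM begins to succeed.
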